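# An Analysis of Hyperbolic Relaxations for MAP Estimation: Exactness Requires Superpolynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard convex relaxations for maximum a posteriori (MAP) estimation in a discrete random field are linear, second order cone or semidefinite programs. All of these are *hyperbolic programs*, and one may hope that other members of this larger class succeed where they fail. We show that this hope cannot be realized in polynomial degree.

Consider $n$ binary variables with pairwise potentials on all pairs, where $n$ is large, and any relaxation whose constraints do not depend on the potentials. If it is a hyperbolic program of degree at most $\exp(cn^{1/6})$, then for some potentials in $[-1,1]$ its value lies below the MAP energy by at least $n^{-C}$. Here $c,C>0$ are absolute constants. The number of auxiliary variables, the coefficients and the cost of evaluating the hyperbolic polynomial are unrestricted.

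To our knowledge, this is the first superpolynomial lower bound for lifts of a polytope over general hyperbolicity cones. It also yields such bounds for exact lifts of the marginal polytopes of grids with at least four labels, and of the cut and travelling salesman polytopes. The proof constructs a feasible point by extrapolating averages of good labellings to a score that no labelling attains.

## 1 Introduction

MAP estimation is NP-hard, and is commonly approached by replacing the set of labellings with a convex set. The choice of this set raises a basic question: how much is gained by using more flexible convex constraints?

Kumar, Kolmogorov and Torr [12] compared relaxations based on linear programming (LP), quadratic programming (QP) and second order cone programming (SOCP). They found that the standard LP is at least as tight as several nonlinear relaxations. They also gave cone constraints on cycles and cliques that improve on it, and asked which constraints are best.

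For exact formulations, the limits of LP [7] and of semidefinite programming (SDP) [11, 13, 16] are now known to be severe. In this work we consider the next class, hyperbolic programming [10, 19]. We first formulate the problem and describe the relaxations.

### 1.1 Integer Programming Formulation

Let $G$ be a graph whose $n$ vertices are random variables, each taking one of $h$ labels. For a labelling $x$, let $\mu(x)$ be the $0/1$ vector with entries $\mathbf 1[x_a=i]$ for the vertices $a$ and $\mathbf 1[x_a=i,\,x_b=j]$ for the edges $(a,b)$. If $\theta$ lists the unary and pairwise potentials, MAP estimation is the integer program

$$\text{IP}(\theta)=\min_x\ \langle\theta,\mu(x)\rangle .$$

The convex hull of the vectors $\mu(x)$ is the *marginal polytope* $\mathcal M(G,h)$.

### 1.2 Linear, Second Order Cone and Semidefinite Relaxations

We use the names of [12]. The LP-S relaxation requires $\mu$ to consist of distributions on vertices and edges that agree on shared vertices. The SOCP-MS relaxation constrains $2\times2$ submatrices of the matrix of second moments. It has the same value as QP-RL, the convex QP of Ravikumar and Lafferty [18], by [12, Theorem 2]. The SOCP-C and SOCP-Q relaxations add cone constraints on cycles and cliques to LP-S. The SDP relaxation requires the whole moment matrix to be positive semidefinite.

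### 1.3 Hyperbolic Relaxations

Let $p$ be a homogeneous polynomial of degree $r\ge1$ on a finite-dimensional real vector space $V$. It is *hyperbolic* with respect to $e\in V$ if $p(e)>0$ and, for every $X\in V$, all roots of $\zeta\mapsto p(\zeta e-X)$ are real. These roots are the *eigenvalues* of $X$ relative to $e$. The *hyperbolicity cone* $K$ is the set of $X$ whose eigenvalues are nonnegative. We say that $K$ has degree $r$, and write $X\preceq Y$ for $Y-X\in K$.

We use the following theorem of Gårding [8] (see also [19]). The set $K$ is a closed convex cone, and its interior $K^\circ$ consists of the $X$ with positive eigenvalues. For every $U\in K^\circ$, the polynomial $p$ is hyperbolic with respect to $U$ and defines the same cone.

A *hyperbolic relaxation of degree $r$* is the problem

$$\text{H}(\theta)=\inf_{\mu,\xi}\ \langle\theta,\mu\rangle\quad\text{s.t.}\quad(\mu,\xi)\in\mathcal L,\quad \mathcal A(\mu,\xi)\in K. \tag{1}$$

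Here $\xi$ is a vector of auxiliary variables, $\mathcal L$ is an affine subspace, $\mathcal A$ is an affine map, and $K$ has degree $r$. We require each $\mu(x)$ to be feasible with some $\xi$. The constraints may depend on $G$ and $h$ in any way, but not on $\theta$.

Several constraints are combined by multiplying their polynomials, so degrees add:

- a linear inequality has degree 1;
- a second order cone of any dimension has degree 2;
- a linear matrix inequality of order $s$ has degree $s$.

The degree is also the parameter of the self-concordant barrier $-\log p$, which governs the iteration bounds of interior point methods [10]. A rule that selects constraints from a fixed list after seeing $\theta$, as SOCP-C and SOCP-Q do, is no stronger than imposing the whole list.

## 2 Comparing Relaxations

Following [12], one relaxation *dominates* another if its value is at least as large for every $\theta$. A relaxation is *exact* if it dominates IP. This happens precisely when the feasible set of (1) projects onto $\mathcal M(G,h)$. More generally, a description of a polytope as the projection of a set of the form in (1) is a *hyperbolic lift* of that polytope.

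**Our Results:** Section 3 develops two analytic tools. In section 4 we prove a lower bound for every large family of nearly orthogonal vectors (Theorem 1). Section 5 embeds such a family in a binary random field. It follows that an exact hyperbolic relaxation for two labels on the complete graph has degree $\exp(\Omega(n^{1/6}))$, and that smaller degree forces an inverse-polynomial gap (Theorem 2). Section 6 extends the bound for exact lifts to other graphs and polytopes (Theorem 3).

**Previous Work:** Lower bounds on lifts originate with Yannakakis [21], whose framework was extended to general cones in [9]. The polytope $\mathcal M(K_n,2)$ requires LPs of size $2^{\Omega(n)}$ [7]. Lee, Raghavendra and Steurer [13] proved the bound $2^{\Omega(n^{2/13})}$ for SDPs. Kothari and Lin [11] recently obtained nearly exponential SDP bounds for constraint satisfaction. The results of Pelleriti and Pokutta [16] give $2^{\Omega(n)}$ for SDP lifts of $\mathcal M(K_n,2)$. For SDPs these recent bounds are stronger than ours.

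Those proofs factor positive semidefinite matrices into squares, an operation that general hyperbolicity cones lack. Nor can a hyperbolic constraint simply be rewritten as a small matrix inequality. Some hyperbolicity cones need exponentially large matrix representations [17], and some have none without auxiliary variables [15].

The obstructions we know of for hyperbolic lifts use chains of faces. For a single cone they give a bound linear in the dimension of the polytope (see [6]). They also limit products of cones of small degree [20].

Our proof borrows several ideas. From [13] we take the use of a spectral function of a candidate solution to test its feasibility. Comparing a random instance with a planted one is the basis of pseudo-calibration [1]. Codes, and slack functions that turn negative at a planted instance, appear in [16]. Our random scores form a version of the random energy model [5], and polynomial extrapolation of expected traces is used for another purpose in [3]. The new step is to measure eigenvalues relative to a cone element that depends on the instance but barely depends on any one labelling.

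## 3 Two Analytic Tools

### 3.1 Resolvents on a Hyperbolicity Cone

For $A\in V$ and a complex vector $X$ with $p(X)\neq0$, define

$$R_A(X)=\frac{\partial_Ap(X)}{p(X)} .$$

This is linear in $A$ and homogeneous of degree $-1$ in $X$. When $p$ is the determinant, it equals $\operatorname{tr}(AX^{-1})$. The next lemma is standard (compare [10, 14]), and we include a proof.

**Lemma 1:** Let $U\in K^\circ$ and $A\in K$.

(a) If $X\in V$ has eigenvalues $\lambda_1,\dots,\lambda_r$ relative to $U$, then $R_A(\zeta U-X)=\sum_l a_l/(\zeta-\lambda_l)$ for some $a_l\ge0$ with $\sum_l a_l=R_A(U)$.

(b) We have $A\preceq R_A(U)\,U$ and $R_U(U)=r$.

(c) If $W$ is complex and $\operatorname{Re}W\succeq\varepsilon U$ with $\varepsilon>0$, then $p(W)\ne0$ and $|R_A(W)|\le R_A(U)/\varepsilon$.

**Proof:** By Gårding's theorem, $p$ does not vanish at any vector whose imaginary part is in $K^\circ$.

(a) For $\operatorname{Im}\zeta>0$, the polynomial $s\mapsto p(\zeta U-X+sA)$ therefore has all its roots in the open lower half-plane. Its logarithmic derivative at $s=0$, which is $R_A(\zeta U-X)$, has nonpositive imaginary part. As a function of $\zeta$, this derivative is real rational, vanishes at infinity, and has its poles among the $\lambda_l$. The sign condition forces the poles to be simple with nonnegative residues. Multiplying by $\zeta$ and letting $\zeta\to\infty$ gives their sum.

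(b) The number $R_A(U)$ is the sum of the eigenvalues of $A$ relative to $U$. These are nonnegative, so it bounds the largest of them. For $A=U$ they all equal 1.

(c) Write $W=W_1+iW_2=-i(iW_1-W_2)$, where $W_1\in K^\circ$. Then $p(W)\neq0$. Part (a) relative to $W_1$, at $\zeta=i$, gives $|R_A(W)|\le R_A(W_1)$. The eigenvalues of $\varepsilon U-W_1$ relative to $\varepsilon U$ are nonpositive. Hence part (a) at $\zeta=1$ gives $R_A(W_1)\le R_A(\varepsilon U)=R_A(U)/\varepsilon$. ∎

Call a real pair $(U,F)$ *admissible* if $U\in K^\circ$ and $-U\preceq F\preceq U$. A complex pair $(U',F')$ is *near* $(U,F)$ if the real and imaginary parts of both $U'-U$ and $F'-F$ lie between $-U/8$ and $U/8$. For a positive integer $q$, define

$$T_A(U',F')=\frac1{2\pi i}\oint_{|\zeta|=2}(1-\zeta)^q\,R_A(\zeta U'-F')\,d\zeta . \tag{2}$$

This is linear in $A$. For the determinant with $U'=I$, it equals $\operatorname{tr}\big(A(I-F')^q\big)$.

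**Lemma 2:** Let $(U,F)$ be admissible, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $F$ relative to $U$, and let $A\in K$.

(a) We have $T_A(U,F)\ge0$ and $T_F(U,F)=\sum_l\lambda_l(1-\lambda_l)^q$.

(b) The function $T_A$ is holomorphic at every pair near $(U,F)$, and at such pairs $|T_A|\le4\cdot3^qR_A(U)$.

**Proof:** (a) All $\lambda_l$ lie in $[-1,1]$, so Lemma 1(a) gives $T_A(U,F)=\sum_l a_l(1-\lambda_l)^q\ge0$. Differentiating

$$p(\zeta U-F+sF)=p(U)\prod_l\big(\zeta-(1-s)\lambda_l\big)$$

at $s=0$ gives $R_F(\zeta U-F)=\sum_l\lambda_l/(\zeta-\lambda_l)$. The second formula follows.

(b) Let $|\zeta|=2$ and $\omega=\bar\zeta/2$. Then

$$\operatorname{Re}\big[\omega(\zeta U'-F')\big]=2\operatorname{Re}U'-\operatorname{Re}(\omega F')\succeq\tfrac74U-\tfrac54U=\tfrac12U .$$

By Lemma 1(c) and homogeneity, $p(\zeta U'-F')\neq0$ and $|R_A(\zeta U'-F')|\le2R_A(U)$. The contour has length $4\pi$, and $|1-\zeta|\le3$ on it. ∎

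### 3.2 An Extrapolation Rule

We need to evaluate a polynomial just outside an interval, using weights concentrated near the closest endpoint. Set $C_0=2e^9$.

**Lemma 3:** Let $k\ge3$ be odd and $0<x\le5/k^2$. There are nodes $s_0,\dots,s_{2k}\in[-1,0]$ and real numbers $c_j$ such that $\sum_jc_jP(s_j)=P(x)$ for every polynomial $P$ of degree at most $k$, and

$$\sum_j|c_j|\,\big(k^{-2}+|s_j|\big)\le C_0k^{-2}.$$

**Proof:** Let $\mathsf T_k$ denote the Chebyshev polynomial. Since $k$ is odd, the formula

$$W(-\sigma^2)=\Big(\frac{\mathsf T_k(\sigma)}{k\sigma}\Big)^2$$

defines a polynomial $W$ of degree $k-1$. Putting $\sigma=\sin\vartheta$ shows that $0\le W(s)\le\min\{1,1/(k^2|s|)\}$ on $[-1,0]$. Putting $\sigma=i\sinh\vartheta$ shows that $W(x)=(\sinh k\vartheta/(k\sinh\vartheta))^2\ge1$.

Let the $s_j$ be the $2k+1$ points of $[-1,0]$ at which $|\mathsf T_{2k}(1+2s)|=1$. Let $\ell_j$ be the value at $x$ of the $j$th Lagrange basis polynomial for these nodes. The signs of $\ell_j$ alternate in step with $\mathsf T_{2k}(1+2s_j)$, so

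$$\sum_j|\ell_j|=\mathsf T_{2k}(1+2x)\le\cosh(4k\sqrt x)\le e^9 .$$

Take $c_j=\ell_jW(s_j)/W(x)$. Interpolating $PW$ gives the identity. The inequality follows from $W(s)(k^{-2}+|s|)\le2k^{-2}$ on $[-1,0]$. ∎

## 4 Hyperbolic Constraints vs. Convex Hulls

We now show that a hyperbolicity cone of small degree cannot confine the affine combinations of many nearly orthogonal vectors to their convex hull. This holds however the vectors are represented in the cone.

**Theorem 1:** There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $m=\ln M$. Let $v_1,\dots,v_M\in\mathbb R^d$ be unit vectors with

$$|\langle v_y,v_{y'}\rangle|\le\frac1{216\,m}\qquad(y\ne y'). \tag{3}$$

Let $K$ be a hyperbolicity cone of degree at most $\exp(cm^{1/3})$, and let $A_1,\dots,A_M\in K$ be arbitrary. Then there are $z\in\mathbb R^d$ with $\|z\|^2\le dm^3$ and real numbers $\alpha_y$ such that

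$$\sum_y\alpha_y=1,\qquad\sum_y\alpha_yA_y\in K,\qquad\sum_y\alpha_y\langle v_y,z\rangle>\max_y\langle v_y,z\rangle+m^{-1/6}.$$

The idea is as follows. Take $z$ to be standard Gaussian, and call $g_y=\langle v_y,z\rangle$ the *score* of $y$. Typically no score is much above $\tau=\sqrt{2m}$. For $t<\tau$, averaging the $A_y$ with score close to $t$ gives a point of $K$. We extrapolate these averages to a value of $t$ just above $\tau$.

If the result left $K$, the functional (2) would detect this. However, that functional barely depends on any single $A_y$. Its average value on a point planted at score $t$ is thus a nonnegative analytic function of $t$, even for $t>\tau$. The extrapolation must respect this nonnegativity.

The proof occupies the rest of the section. Asymptotic notation refers to $m\to\infty$, with absolute constants.

### 4.1 The Candidate Solution

Set $\delta=1/(10C_0+4)$ and $c=\frac1{20}\ln(1+\delta)$. Let $k$ be an odd integer in $[m^{1/3},m^{1/3}+2]$, and put

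$$\tau=\sqrt{2m},\qquad\eta=\tau/k^2,\qquad\varepsilon=k^{-2},\qquad q=\lfloor k/10\rfloor .$$

For large $m$ we have $\tau\eta\ge k$ and $\eta\ge m^{-1/6}$.

Replace $K$ by $K\times\mathbb R_+$ and each $A_y$ by $(A_y,1)$. The new degree $r$ satisfies $r\le2e^{ck}$. From now on, $\sum_y\alpha_yA_y\in K$ implies $\sum_y\alpha_y\ge0$.

**Nodes.** Apply Lemma 3 with $x=4/(k^2-1)$, and set $t_j=(\tau-\eta)(1+s_j)$ and $t_*=\tau+3\eta$. Then $0\le t_j\le\tau-\eta$, and

$$\sum_jc_jP(t_j)=P(t_*)\ \ \text{ if }\deg P\le k,\qquad\sum_j|c_j|\le C_0,\qquad\sum_j|c_j|(t_*-t_j)\le5C_0\eta . \tag{4}$$

**Weights.** Let $\phi(s)=\operatorname{sech}(2\tau s)/Z$, where $Z$ is chosen so that $\mathbb E\,\phi(g)=1$ for a standard normal $g$. Considering $|g|\le1/(2\tau)$ shows that $Z\ge1/(5\tau)$. For $0\le t\le\tau$, define

$$w_t(g)=e^{tg-t^2/2}\,\phi(g-t).$$

These weights have three properties. First, translating the Gaussian measure gives, for any function $\Psi$ of at most linear growth,

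$$\mathbb E\big[w_t(g_y)\Psi(z)\big]=\mathbb E\big[\phi(g_y)\,\Psi(z+tv_y)\big]. \tag{5}$$

Since $\phi$ is even, this gives $\mathbb E\,w_t(g_y)=1$ and $\mathbb E[w_t(g_y)g_y]=t$.

Second, $\phi(s)(1+|s|)\le10\tau e^{-\tau|s|}$, and therefore

$$w_t(g)\,(1+|g-t|)\le10\tau\min\{e^{t^2/2},\,e^{tg-t^2/2}\}. \tag{6}$$

Third, for real $g$ and complex $s$,

$$|w_t(g+s)-w_t(g)|\le\tfrac18w_t(g)\qquad\text{if }|s|\le\frac1{27\tau}. \tag{7}$$

Indeed, $|\tanh|\le1$ on the strip $|\operatorname{Im}|\le\pi/4$. So $w_t$ is holomorphic with $|w_t'/w_t|\le3\tau$ on the disc in question, and $e^{1/9}-1<1/8$.

**Coefficients.** Put

$$f=\sum_jc_jw_{t_j},\qquad u=\sum_j|c_j|\,w_{t_j}.$$

For a set $J\subseteq\{1,\dots,M\}$ with $|J|\ge M/2$, define

$$\alpha_y(z)=\frac{\delta\varepsilon}M+\mathbf 1[y\in J]\,\frac{f(g_y)+\delta u(g_y)}{|J|}. \tag{8}$$

The set $J$ will be chosen independently of $z$. We normalize the coefficients at the end.

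### 4.2 The Candidate Has a High Score

**Lemma 4:** For every such $J$, the variable $Y=\sum_y\alpha_y(z)\,(\tau+2\eta-g_y)$ satisfies $\Pr[Y<0]=\Omega(m^{-7/3})$.

**Proof:** By (4) and (5),

$$\mathbb EY=\sum_j(c_j+\delta|c_j|)(\tau+2\eta-t_j)+\delta\varepsilon(\tau+2\eta)\le-\eta+5C_0\delta\eta+2\delta\eta=-\eta/2 .$$

To bound the second moment, fix a node $t=t_j$. By (6),

$$w_t(g_y)\,|\tau+2\eta-g_y|\le20\tau^2b_y,\qquad\text{where } b_y=\min\{e^{t^2/2},e^{tg_y-t^2/2}\}.$$

We have $\mathbb E\,b_y^2\le e^{t^2/2}\le M$. For $y\neq y'$, condition (3) gives $\mathbb E\,b_yb_{y'}\le e^{t^2\langle v_y,v_{y'}\rangle}\le2$. Hence the average of $b_y$ over $J$ has $L^2$ norm at most 2.

Summing over $j$ and adding the contribution of the first term of (8) gives $\|Y\|_2=O(\tau^2)$. By Cauchy–Schwarz, $\eta/2\le\|Y\|_2\Pr[Y<0]^{1/2}$, which proves the claim. ∎

### 4.3 The Candidate Is Feasible

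**Lemma 5:** There is a set $J$ with $|J|\ge M/2$ for which

$$\Pr\Big[\sum_y\alpha_y(z)A_y\notin K\Big]=O(e^{-ck}).$$

**Proof:** Fix $e\in K^\circ$ and $\nu>0$, and let $S=\nu e+\frac1M\sum_yA_y\in K^\circ$. The numbers $R_{A_y}(S)$ are nonnegative, and their average is at most $R_S(S)=r$. So the set

$$J=\{y:R_{A_y}(S)\le2r\}$$

has at least $M/2$ elements. Define

$$U(z)=\varepsilon S+\frac1{|J|}\sum_{y\in J}u(g_y)A_y,\qquad F(z)=\frac1{|J|}\sum_{y\in J}f(g_y)A_y .$$

For $y\in J$, let $U^y$ and $F^y$ be the same expressions with the $y$th term of the sum over $J$ omitted. We leave $S$ and the factor $1/|J|$ unchanged.

Since $|f|\le u$, both $(U,F)$ and $(U^y,F^y)$ are admissible for every real $z$. Moreover $U,U^y\succeq\varepsilon S$. By Lemmas 1(c) and 2(b), for $y\in J$,

$$|T_{A_y}|\le\Gamma:=8\cdot3^q\,r/\varepsilon \tag{9}$$

at every pair near either of these two pairs.

*Step 1: omitting one term has a negligible effect.* We have $t_j^2/2\le(\tau-\eta)^2/2\le m-k/2$. So (4) and (6) give $u\le10C_0\tau Me^{-k/2}$ everywhere. By Lemma 1(b), $A_y\preceq2rS\preceq(2r/\varepsilon)U$ for $y\in J$. Therefore

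$$\frac{u(g_y)}{|J|}A_y\preceq\beta U,\qquad\beta:=\frac{40C_0\tau r}{\varepsilon}\,e^{-k/2}=o(1).$$

It follows that the pair $(U,F)+s\,(U^y-U,\,F^y-F)$ is near $(U,F)$ for all complex $s$ with $|s|\le1/(8\beta)$. Apply the Schwarz lemma in the variable $s$, using (9). This gives

$$|T_{A_y}(U,F)-T_{A_y}(U^y,F^y)|\le16\,\Gamma\beta . \tag{10}$$

*Step 2: the planted value is analytic and nonnegative.* For complex $t$ with $|t|\le4\tau$, define

$$N(t)=\frac1{|J|}\sum_{y\in J}\mathbb E\Big[\phi(g_y)\;T_{A_y}\big(U^y(z+tv_y),\,F^y(z+tv_y)\big)\Big].$$

The functions $U^y$ and $F^y$ depend on $z$ only through the scores $g_{y'}$ with $y'\neq y$. By (3), replacing $z$ with $z+tv_y$ changes each of these scores by at most $4\tau/(216m)=1/(27\tau)$ in modulus.

By (7), the coefficient of $A_{y'}$ in the sum over $J$ then changes by at most $u(g_{y'})/(8|J|)$, in both $U^y$ and $F^y$. So the shifted pair is near $(U^y(z),F^y(z))$.

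By Lemma 2(b) and (9), $N$ is holomorphic on $|t|<4\tau$ and satisfies $|N|\le\Gamma$ there. For real $t$ the shifted pair is itself admissible, so $N(t)\ge0$ by Lemma 2(a). In particular, $N(t_*)\ge0$.

Cauchy's estimates show that $N$ differs from its Taylor polynomial of degree $k$ by at most $\Gamma2^{-k}$ on $|t|\le2\tau$. Applying (4) to this polynomial gives

$$\sum_jc_jN(t_j)\ge N(t_*)-(C_0+1)\Gamma2^{-k}\ge-(C_0+1)\Gamma2^{-k}. \tag{11}$$

*Step 3: very negative eigenvalues are rare.* Since $T_A$ is linear in $A$,

$$\mathbb E\,T_F(U,F)=\sum_jc_j\,\frac1{|J|}\sum_{y\in J}\mathbb E\big[w_{t_j}(g_y)\,T_{A_y}(U,F)\big].$$

Use (10) to replace $(U,F)$ by $(U^y,F^y)$ on the right. This costs at most $16C_0\Gamma\beta$. By (5), the resulting expression is $\sum_jc_jN(t_j)$. Hence (11) gives, for large $m$,

$$\mathbb E\,T_F(U,F)\ge-16C_0\Gamma\beta-(C_0+1)\Gamma2^{-k}\ge-1 . \tag{12}$$

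For the last inequality, note that $3^q\le e^{0.11k}$, that $r\le2e^{ck}$ with $c<0.01$, and that $\tau$ and $1/\varepsilon$ are polynomial in $k$.

On the other hand, $T_F(U,F)=\sum_l\lambda_l(1-\lambda_l)^q$ by Lemma 2(a), and each term is at most 1. If $F+\delta U\notin K$, then some $\lambda_l<-\delta$, and its term is at most $-\delta(1+\delta)^q$. Combining this with (12),

$$\Pr[F+\delta U\notin K]\le\frac{r+1}{\delta(1+\delta)^q}=O(e^{-ck}), \tag{13}$$

because $(1+\delta)^{k/10}=e^{2ck}$.

*Step 4: removing $\nu$.* We have $F+\delta U=\sum_y\alpha_y(z)A_y+\delta\varepsilon\nu e$, and the bound (13) does not depend on $\nu$. Choose a sequence $\nu\downarrow0$ along which $J$ is constant. The events $\{F+\delta U\in K\}$ decrease along this sequence. Since $K$ is closed, their intersection is the event $\{\sum_y\alpha_y(z)A_y\in K\}$. ∎

### 4.4 Proof of Theorem 1

Take $J$ from Lemma 5. The Gaussian tail bound and Markov's inequality give

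$$\Pr\big[\max_yg_y>\tau+\eta\big]\le Me^{-(\tau+\eta)^2/2}\le e^{-k},\qquad\Pr\big[\|z\|^2>dm^3\big]\le m^{-3}.$$

These two probabilities, and that of Lemma 5, are $o(m^{-7/3})$. By Lemma 4, for large $m$ there is a $z$ with

$$Y<0,\qquad\sum_y\alpha_yA_y\in K,\qquad\max_yg_y\le\tau+\eta,\qquad\|z\|^2\le dm^3 .$$

The coordinate appended in section 4.1 ensures that $\sum_y\alpha_y\ge0$. If this sum is zero, increase $\alpha_1$ slightly, which preserves both $Y<0$ and membership in $K$. Now divide the coefficients by their sum. The inequality $Y<0$ becomes

$$\sum_y\alpha_yg_y>\tau+2\eta\ge\max_yg_y+\eta .$$

Since $\eta\ge m^{-1/6}$, the theorem follows. ∎

## 5 Hyperbolic Relaxations vs. the Integer Program

To apply Theorem 1, we need a binary random field whose zero-energy labellings are nearly orthogonal.

**Lemma 6:** For every integer $\kappa\ge2$ there are $n'=O(\kappa^2)$, a quadratic function $\Pi$ on $\{0,1\}^{n'}$, and a quadratic map $v$ from $\{0,1\}^{n'}$ to the unit sphere of $\mathbb R^d$ with $d\le n'^2$, such that:

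- $\Pi$ is nonnegative and has integer coefficients of size $\kappa^{O(1)}$;
- $\Pi$ has exactly $M=2^\kappa$ zeros;
- the images of these zeros under $v$ satisfy (3).

**Proof:** Let $\gamma=1/(216\kappa\ln2)$. Choose $n_1=\lceil8(\kappa+1)/\sqrt\gamma\rceil$ vectors $a_i\in\mathbb F_2^\kappa$ independently and uniformly. By Hoeffding's inequality and a union bound, with positive probability

$$\Big|\frac1{n_1}\sum_i(-1)^{a_i\cdot b}\Big|\le\frac{\gamma^{1/4}}2\qquad\text{for all }b\ne0 .$$

Fix such vectors. Next choose $n_2=\lceil8(\kappa+1)/\gamma\rceil$ pairs of indices $(i_l,j_l)$ independently and uniformly. For $b\neq0$, the variable $(-1)^{(a_{i_l}+a_{j_l})\cdot b}$ has mean in $[0,\sqrt\gamma/4]$. The same argument, with deviation $\sqrt\gamma/2$, gives a choice for which

$$\Big|\frac1{n_2}\sum_l(-1)^{(a_{i_l}+a_{j_l})\cdot b}\Big|\le\sqrt\gamma\qquad\text{for all }b\neq0 . \tag{14}$$

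The binary variables are:

- $\kappa$ message bits $b_t$;
- for each $i$, a bit $s_i$ and $\lceil\log_2\kappa\rceil$ bits encoding an integer $\omega_i$;
- for each $l$, two bits $x_l$ and $o_l$.

Their number is $O(\kappa^{3/2}\log\kappa+\kappa^2)=O(\kappa^2)$. Define

$$\Pi=\sum_i\Big(\sum_{t:\,a_{it}=1}b_t-s_i-2\omega_i\Big)^2+\sum_l\big(s_{i_l}+s_{j_l}-x_l-2o_l\big)^2 .$$

Each message $b$ extends to exactly one zero of $\Pi$, at which $x_l\equiv(a_{i_l}+a_{j_l})\cdot b\pmod2$.

Let $\sigma_l=1-2x_l$ and $v=\sigma\sigma^{\top}/n_2$. This matrix always has Frobenius norm 1. For two distinct zeros, (14) applied to the sum of their messages gives

$$0\le\langle v,v'\rangle=\big(\langle\sigma,\sigma'\rangle/n_2\big)^2\le\gamma .\qquad∎$$

We can now prove our main result.

**Theorem 2:** There are absolute constants $c',C>0$ such that the following holds for all sufficiently large $n$. Let H be a hyperbolic relaxation (1) for two labels on the complete graph $K_n$, of degree at most $\exp(c'n^{1/6})$. Then there are potentials $\theta$ with entries in $[-1,1]$ for which

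$$\text{H}(\theta)\le\text{IP}(\theta)-n^{-C}.$$

In particular, every hyperbolic lift of $\mathcal M(K_n,2)$ has degree greater than $\exp(c'n^{1/6})$.

**Proof:** Apply Lemma 6 with $\kappa=\Theta(\sqrt n)$ chosen so that $n'\le n$. Add the remaining variables to $\Pi$ as linear terms, so that they vanish at its zeros. Then $m=\kappa\ln2=\Theta(\sqrt n)$. For small enough $c'$, the degree of H is at most $\exp(cm^{1/3})$.

Let $x^1,\dots,x^M$ be the zeros of $\Pi$. For each $y$, choose $\xi^y$ such that $(\mu(x^y),\xi^y)$ is feasible in (1). Apply Theorem 1 to

$$v_y=v(x^y),\qquad A_y=\mathcal A\big(\mu(x^y),\xi^y\big),$$

obtaining $z$ and $\alpha$. Since $\sum_y\alpha_y=1$, the point

$$(\mu^*,\xi^*)=\sum_y\alpha_y\big(\mu(x^y),\xi^y\big)$$

lies in $\mathcal L$. It also satisfies $\mathcal A(\mu^*,\xi^*)=\sum_y\alpha_yA_y\in K$. So it is feasible.

The function $Q(x)=2\|z\|\,\Pi(x)-\langle v(x),z\rangle$ is quadratic. It therefore equals $\langle\theta,\mu(x)\rangle$ for some potentials $\theta$ of size $n^{O(1)}$. We have $Q\ge\|z\|$ wherever $\Pi\neq0$, and $Q\le\|z\|$ at the zeros of $\Pi$. Hence $\text{IP}(\theta)=-\max_y\langle v_y,z\rangle$, and

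$$\text{H}(\theta)\le\langle\theta,\mu^*\rangle=-\sum_y\alpha_y\langle v_y,z\rangle<\text{IP}(\theta)-m^{-1/6}.$$

Dividing $\theta$ by a fixed power of $n$ completes the proof. ∎

For example, take LP-S together with the SDP constraint. Adding any $\exp(o(n^{1/6}))$ second order cone constraints that are independent of $\theta$ does not make this relaxation exact. This holds whatever the dimensions of the cones, and however many auxiliary variables they use.

## 6 Hyperbolic Lifts for Grids and Other Polytopes

A lift of a polytope gives a lift of the same degree for each of its faces, by adding a linear equation. It also gives one for each affine image, by treating the old coordinates as auxiliary variables. Theorem 2 therefore transfers along the usual reductions.

**Theorem 3:** There is an absolute constant $c''>0$ such that, for all sufficiently large $g$, $w$ and $n$, every hyperbolic lift of the following polytopes has at least the stated degree.

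1. For $\mathcal M(G,h)$, where $G$ is the $g\times g$ grid and $h\ge4$: degree $\exp(c''g^{1/6})$.
2. For $\mathcal M(G,h)$, where $G$ is any graph of treewidth $w$ and $h\ge4$: degree $\exp(w^{c''})$.
3. For the cut polytope of $K_n$: degree $\exp(c''n^{1/6})$.
4. For the travelling salesman polytope on $n$ cities, and for the stable set polytope of some graph on $n$ vertices: degree $\exp(c''n^{1/12})$.

**Proof:** (1) Use only four labels, read as pairs of bits. Require horizontal neighbours to agree in the first bit, vertical neighbours to agree in the second, and diagonal cells to have two equal bits. These conditions set coordinates of $\mu$ to zero, so they define a face.

The labellings on this face are those that give cell $(a,b)$ the label $(x_a,x_b)$, for some $x\in\{0,1\}^g$. The unary marginals of the cells thus project the face onto $\mathcal M(K_g,2)$.

(2) If $G'$ is a minor of $G$, then $\mathcal M(G',h)$ is a projection of a face of $\mathcal M(G,h)$. The face is the one on which the endpoints of every contracted edge agree. By the polynomial grid minor theorem [2], a graph of treewidth $w$ has a grid minor of side $w^{\Omega(1)}$. Now apply part (1).

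(3) The polytope $\mathcal M(K_{n-1},2)$ is affinely isomorphic to the correlation polytope on $n-1$ variables, and hence to the cut polytope of $K_n$ [4].

(4) By [7], the correlation polytope on $s$ variables is a projection of a face of a travelling salesman polytope on $O(s^2)$ cities. It is also a projection of a face of the stable set polytope of a graph on $O(s^2)$ vertices. Take $s=\Theta(\sqrt n)$. To reach exactly $n$, add isolated vertices, or add cities one at a time, each forced to be adjacent in the tour to an existing city. ∎

## 7 Discussion

The analysis in [12] showed that more flexible constraints need not give a tighter relaxation. We have shown that even the full flexibility of hyperbolic programming, with unlimited auxiliary variables, does not give exact MAP estimation in polynomial degree. Specialized to the determinant, the argument is also a proof of superpolynomial SDP lower bounds that needs no sum-of-squares lower bound.

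The result has three limitations.

- We do not claim that the exponent $1/6$ is optimal. Listing all labellings gives an exact LP of degree $2^n$.
- The gap in Theorem 2 is inverse-polynomial. It remains open whether hyperbolic relaxations of polynomial degree can improve on the approximation ratios of semidefinite ones.
- The constraints must be fixed before the potentials are seen. Some restriction of this kind is necessary, since the single inequality $\langle\theta,\mu\rangle\ge\text{IP}(\theta)$ is exact for a given $\theta$.
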